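# Leverage $n^{-1/3}$ is critical for robust regression with asymmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study M-estimates with a smooth, bounded, monotone score in linear models with $n$ observations and $p$ parameters. The design is arbitrary, with maximal leverage $\kappa$ polynomially small in $n$. The errors are i.i.d., and asymmetric in the sense that a certain bias coefficient is not zero. We determine the largest possible error of the fitted values, with its exact constant, as a function of $\tau=\kappa^2p$. Centred contrasts have the classical normal limit for all designs if and only if $\tau\to0$. Hence the exponent $1/3$ in Mammen's condition $\kappa n^{1/3}(\log n)^{2/3}\to0$ cannot be lowered. If $\tau$ is bounded and the slope of the mean score does not vanish, contrasts are normal with a modified variance and the residual bootstrap is consistent. For odd scores with positive slope at $0$ and larger $\tau$, there are balanced designs in which an estimate is asymptotically determined by one observation of vanishing leverage, and normality and this bootstrap both fail. Under exponential tails of the errors and the score, $\tau\asymp\log n$ suffices for this.

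## 1. Introduction

Letting the dimension grow with the sample size keeps visible the effects that many parameters have on an estimate. Theorems of this kind come with growth conditions. It is often hard to tell whether such a condition marks a change in the behaviour of the estimate, or only the order at which a Taylor expansion was stopped. This article decides the question for robust regression with an arbitrary design.

Consider the model

$$Y_i=X_i'\beta+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with a fixed $n\times p$ design matrix $X$ of rank $p$ and i.i.d. errors with law $F$. An M-estimate $\hat\beta$ solves

$$\sum X_i\psi(Y_i-X_i'\hat\beta)=0.\tag{1.2}$$

Let $H=(h_{ij})$ be the hat matrix, $h=(h_i)$ its diagonal, and

$$\kappa=\max_i h_i,\qquad \tau=\kappa^2p\le\kappa^3n .$$

For least squares with finite error variance, $\kappa\to0$ makes all contrasts asymptotically normal [Huber (1973)]. For robust scores, Portnoy (1985) and Bai and Wu (1994) reached dimensions of about $n^{2/3}$ under further conditions on the design. Mammen (1989) required of the design only that

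$$\kappa n^{1/3}(\log n)^{2/3}\to0.\tag{1.3}$$

He showed that every contrast is then normal with the classical variance, around a bias that may diverge, and that the residual bootstrap reproduces this bias. He expected that (1.3) could be weakened when the bias is of smaller order.

Later work might suggest that the exponent in (1.3) is technical even without that proviso. There is now a theory for $p$ proportional to $n$ [El Karoui, Bean, Bickel, Lim and Yu (2013)]. In that regime Lei, Bickel and El Karoui (2018) prove normality of centred coordinates for a class of fixed designs, with $\psi'$ bounded below. Their nonnormal example, and the bootstrap failures of El Karoui and Purdom (2018), have leverages that do not tend to $0$. For general Z-estimators, Lin, Su, Mou, Ding and Wainwright (2024) again obtain $p^{3/2}\ll n$ as a sufficient condition for normality after bias correction.

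We ask what the bias does to the estimate that produced it. The closest earlier observation is due to Huber (1981, Section 7.4): small biases can add up to a bias of order $p^{3/2}/n$ in one fitted value. One displaced residual does not change the fluctuations of the estimate. But the bias is large enough to displace of the order of $\kappa p$ residuals by a fixed amount, while a parameter may rest on only $1/\kappa$ observations. When $\tau$ is large, almost all observations that carry a parameter can therefore be moved into the flat part of $\psi$. The estimate then treats good data as outliers.

We make this precise for smooth, bounded, monotone $\psi$, known scale, and errors with a nonzero bias coefficient. For polynomially small $\kappa$, Theorem 1 gives the largest displacement over all designs. In balanced designs with large $\tau$ it has order $p^3/n^2$, the square of Huber's order. Theorem 2 gives a stochastic expansion around the displaced fit at the critical order. Theorem 3 shows that $\tau\to0$ is the exact condition for the classical variance, and Theorem 4 that the bootstrap still works for bounded $\tau$ as long as the displaced fit is nondegenerate. Theorem 5 exhibits, for odd scores, the breakdown beyond this range.

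## 2. Results

We use two assumptions.

(2.1) $\psi$ and $F$ do not depend on $n$. The function $\psi$ is bounded and nondecreasing and has four bounded derivatives. Moreover $E\psi(\varepsilon)=0$, $E\psi^2(\varepsilon)>0$ and $d:=E\psi'(\varepsilon)>0$.

(2.2) $n\to\infty$ and $\kappa=O(n^{-c})$ for some $c>0$.

The solutions of (1.2) are the minimizers of a coercive convex function, and $\hat\beta$ denotes any one of them. Put $\hat\theta=(X'X)^{1/2}(\hat\beta-\beta)$, $\tilde X_i=(X'X)^{-1/2}X_i$ and

$$g(t)=-E\psi(\varepsilon-t),\qquad v(t)=\operatorname{Var}\psi(\varepsilon-t),\qquad V=v(0)/d^2 .$$

The bias coefficient is

$$b=\frac{E\psi''(\varepsilon)\,E\psi^2(\varepsilon)}{2d^2}-\frac{E\psi(\varepsilon)\psi'(\varepsilon)}{d}=\frac12\Big(\frac v{g'}\Big)'(0).\tag{2.3}$$

It vanishes if $\psi$ is odd and $F$ is symmetric. For $\psi=\tanh$ it equals $E\psi^3(\varepsilon)/d^2$.

For $t>0$ let $G(t)=\inf_{0<|x|\le t}g(x)/x$ and

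$$\Phi(t)=t\min_{0<\eta\le1}\frac{\eta d+(1-\eta)G(t)}{\sqrt\eta}
=\begin{cases}dt,&G(t)\ge d/2,\\ 2t\sqrt{G(t)(d-G(t))},&G(t)<d/2.\end{cases}\tag{2.4}$$

The function $G$ is nonincreasing. Since $g$ is monotone, $tG(t)$ is nondecreasing, with limit $\psi_\infty:=\min\{\psi(\infty),-\psi(-\infty)\}$. Hence $\Phi(t)/\sqrt t$ is nondecreasing, and we can define

$$M(\tau)=\Phi^{-1}(|b|\sqrt\tau).\tag{2.5}$$

We have $M(\tau)=|b|\sqrt\tau/d$ for small $\tau$, and $M(\tau)\sim b^2\tau/(4d\psi_\infty)$ as $\tau\to\infty$.

Our examples are indexed by integers $m$ and $q=q(m)$. In Theorems 1 and 3 these satisfy

$$m\to\infty,\quad m\text{ even},\quad cm^2\le q\le m^C\quad\text{for some }c,C>0.\tag{2.6}$$

Designs are *of type $(m,q)$* if $\kappa\sim1/m$, $p\sim q$ and $n\sim mq$. They are balanced in the sense that $\kappa\sim p/n$, so that $\tau\sim\kappa^3n\sim p^3/n^2$.

**THEOREM 1.** *Assume (2.1), (2.2) and $b\ne0$. Then*

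$$\Delta:=\max_i|X_i'(\hat\beta-\beta)|\le(1+o_P(1))M(\tau)+o_P(1).$$

*For all $(m,q)$ as in (2.6) there are designs of type $(m,q)$ with $\Delta/M(\tau)\to1$ in probability.*

Thus $M$ is a maximal bias curve in which dimension takes the place of contamination.

To describe the displacement for a given design, let $a\in\mathbb R^p$ solve

$$\sum\tilde X_i\{g(\tilde X_i'a)-bh_i\}=0.\tag{2.7}$$

By convexity a solution exists as soon as $|b|\kappa<\psi_\infty$. Put

$$u_i=\tilde X_i'a,\qquad A=\sum\tilde X_i\tilde X_i'g'(u_i),\qquad \Sigma=\sum\tilde X_i\tilde X_i'v(u_i).$$

Lemma 3 below gives $\max|u_i|\le(1+o(1))M(\tau)$.

**THEOREM 2.** *Assume (2.1), (2.2) and $\tau+\|A^{-1}\|+\|\Sigma^{-1}\|\le n^{o(1)}$. With probability tending to $1$ the solution of (1.2) is unique, and $\max_i|\tilde X_i'\hat\theta-u_i|=o_P(1)$. For nonrandom unit vectors $\alpha=\alpha_n$ and every $\delta>0$,*

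$$\alpha'(\hat\theta-a)=\alpha'A^{-1}\sum\tilde X_i\{\psi(\varepsilon_i-u_i)+g(u_i)\}+O_P(n^\delta\sqrt\kappa).\tag{2.8}$$

*Consequently $\alpha'(\hat\theta-a)/(\alpha'A^{-1}\Sigma A^{-1}\alpha)^{1/2}\Rightarrow N(0,1)$.*

If $v(t)=0$, then $\psi(\cdot-t)$ is constant on the convex hull of the support of $F$, so $g'(t)=0$. Therefore $A^{-1}$ and $\Sigma^{-1}$ are bounded for all designs with $\tau\le\tau_0$, provided that $g'>0$ on $[-M(\tau_0),M(\tau_0)]$. This always holds for small $\tau_0$, and it holds for every $\tau_0$ if $F$ has full support.

**THEOREM 3.** *Assume (2.1) and (2.2).*

(i) *If $\tau\to0$, or more generally if $\tau$ is bounded and $\|Hh\|_\infty\to0$, then $\alpha'(\hat\theta-a)\Rightarrow N(0,V)$ for all unit vectors $\alpha=\alpha_n$.*

(ii) *Let $b\ne0$. For all $(m,q)$ as in (2.6) there are designs of type $(m,q)$, unit vectors $\alpha$ and constants $r_n$ such that $\alpha'\hat\theta-r_n\Rightarrow N(0,V_1)$ with $V_1\ne V$.*

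So the classical normal approximation can fail, whatever the centring, when $\kappa n^{1/3}$ tends to an arbitrarily small positive constant. The vector $Hh$ is obtained by regressing the leverages on the design. Its Euclidean norm governs the bias in Theorem 3 of Mammen (1989), and its maximum norm here controls the variance.

We use the bootstrap of Shorack (1982) and Mammen (1989). Errors are drawn from the empirical law $F_n$ of the residuals, and $\psi$ is replaced by $\psi-\int\psi\,dF_n$. Let $\hat\theta^*=(X'X)^{1/2}(\hat\beta^*-\hat\beta)$. The modified Mallows distance $d_2$ between two laws is the infimum of $(E\min\{|U-U^*|^2,1\})^{1/2}$ over their couplings.

**THEOREM 4.** *Assume (2.1), (2.2) and that $\tau$, $\|A^{-1}\|$ and $\|\Sigma^{-1}\|$ are bounded. Then $d_2(\alpha'\hat\theta,\alpha'\hat\theta^*)\to0$ in probability for all unit vectors $\alpha=\alpha_n$.*

At the critical order the bootstrap thus finds the modified variance as well as the bias.

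For larger $\tau$, consider a straight-line regression with one centre point,

$$Y_i=\gamma+x_i\mu+\varepsilon_i,\qquad x_0=0,\quad x_i=(-1)^i\ \ (1\le i\le2m).\tag{2.9}$$

Add $q$ cells, each with its own parameter $\nu_k$, in which $\mu$ enters with a small coefficient $z$:

$$Y_{kj}=z\mu+(-1)^j\nu_k+\varepsilon_{kj},\qquad 1\le k\le q,\quad1\le j\le m.\tag{2.10}$$

For odd $\psi$ one can always choose $K_m$ and $t_m\ge1$ such that

$$P(|\varepsilon|\le K_m)\to1,\qquad mE\{\psi_\infty-\psi(t_m-K_m-3-|\varepsilon|)\}\to0.\tag{2.11}$$

**THEOREM 5.** *Assume (2.1), $b\neq0$, and that $\psi$ is odd with $\psi'(0)>0$. Let $m\to\infty$ through even integers, let (2.11) hold, and fix $L>8d\psi_\infty/b^2$. In (2.9)–(2.10) take $q=\lceil Lt_mm^2\rceil$ and $z=b/(2dmt_m)$. The design is of type $(m,q)$, $\tau\sim Lt_m$, and*

$$\hat\gamma=Y_0+o_P(1).\tag{2.12}$$

*In particular $\hat\gamma-\gamma\Rightarrow F$. If $L$ is large enough, the bootstrap law of $\hat\gamma^*-\hat\gamma$ converges weakly, in probability, to the law of $\varepsilon-\psi^{-1}(8d\psi_\infty/(bL))$, which differs from $F$.*

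Since $b\ne0$, the law $F$ is not Gaussian, and no centring and scaling makes $\hat\gamma$ asymptotically normal. The M-estimate computed from (2.9) alone is $\sqrt m$-consistent. It becomes inconsistent when correctly specified observations, which do not involve $\gamma$, are added.

Theorems 2 and 5 locate the loss of normality up to constants in two cases. Both assume the conditions of Theorem 5, and "all designs" refers to those satisfying (2.2).

- Let $F$ have bounded support and let $\psi$ be constant on both sides outside a bounded interval. Then $t_m$ can be constant. Normality and the bootstrap hold for all designs if $\tau$ stays below one positive constant. Both can fail if $\tau$ exceeds another, and hence with $\kappa n^{1/3}$ bounded.
- Let $\psi=\tanh$ and let $F$ have an exponential moment. Then $g'(t)\ge ce^{-2|t|}$ and $v(t)\ge ce^{-4|t|}$, so Theorem 2 gives normality for all designs with $\tau=o(\log n)$. On the other hand, $t_m=C\log m$ satisfies (2.11), as it does whenever $\psi_\infty-\psi$ and the tails of $F$ decay exponentially. So normality can fail with $\tau\asymp\log n$.

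The bootstrap failure in Theorem 5 arises through the recentring of $\psi$, and we make no claim about other resampling schemes. Conclusion (2.12) has two variants.

**REMARK 1.** It persists in a model with an intercept. Add an intercept to all observations, append $qm$ observations that contain only the intercept, and take $L>16d\psi_\infty/b^2$. Then $\kappa\sim1/m$, and the fitted value at the centre point is $Y_0+o_P(1)$.

**REMARK 2.** It also holds for Huber's score $\psi(x)=\max\{-k,\min(x,k)\}$ if $F$ has a bounded continuous density $f$. In (2.3), $E\psi''(\varepsilon)$ is then read as $f(-k)-f(k)$.

## 3. Proofs

We take $\beta=0$ and, except in the explicit designs, $X'X=I$. Let $\mathcal L$ be the range of $H$. We use

$$|h_{ij}|\le\kappa,\qquad\|h\|^2\le\kappa p,\qquad p\le\kappa n,\qquad\|w\|_\infty\le\sqrt\kappa\,\|w\|\quad(w\in\mathcal L).$$

Products and functions of vectors are taken coordinatewise. The symbol $\circ$ is the entrywise product of matrices, $e_i$ is a coordinate vector, and $|\cdot|_r$ is the $L_r$ norm for an arbitrary fixed $r\ge2$. We write $Z\prec\lambda$ if $Z=O_P(n^\delta\lambda)$ for every $\delta>0$. Put

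$$\rho(x)=\min(x^2,|x|),\qquad\mathcal E(w)=\sum\rho(w_i).$$

By (2.1), $c\rho(x)\le xg(x)\le C\rho(x)$.

### Proof of Theorem 1

**Step 1: The effect of the noise.** As in Mammen (1989), we evaluate the estimating equation at an explicit approximation. Ours leaves out the bias. Let $c_k=E\psi^{(k)}(\varepsilon_1)$, let $\omega_k$ be the vector $\psi^{(k)}(\varepsilon)-c_k$, and put

$$\xi=H\omega_0/d,\qquad Q=-\omega_1\xi+\tfrac12c_2\xi^2,\qquad\zeta=H(Q-EQ)/d,\qquad y=\xi+\zeta .$$

By (2.3), $EQ=bh$.

We use the following moment bound. A form of fixed degree in bounded centred functions of the $\varepsilon_j$, summed over distinct indices, has $L_r$ norm at most $C_r$ times the Euclidean norm of its coefficients. To see this, order the indices and iterate Burkholder's inequality $|\sum D_j|_r^2\le C_r\sum|D_j|_r^2$ for martingale differences. In particular $|\xi_i|_r\le C\sqrt{h_i}$.

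**LEMMA 1.** *Let $\pi_1,\pi_2,\pi_3\in\{\omega_0,\dots,\omega_3\}$ and $P_0,P_1,P_2\in\{I,H\}$ with $(P_0,P_2)\ne(I,I)$. Put*

$$W=P_0\{(P_2\pi_2)(H\pi_3)-E(P_2\pi_2)(H\pi_3)\},\qquad Z=(P_1\pi_1)W.$$

*Then for nonrandom $x\in\mathbb R^n$,*

$$|W_i|_r\le C\sqrt{\kappa h_i},\quad|x'W|_r\le C\sqrt\kappa\|x\|,\quad|EZ_i|\le C\kappa h_i,\quad|x'(Z-EZ)|_r\le C\kappa\|x\|.$$

PROOF. By Schur's product theorem,

$$0\preceq P\circ\Gamma\preceq\operatorname{diag}(\Gamma_{ii})\qquad\text{if }0\preceq P\preceq I,\ \Gamma\succeq0.\tag{3.1}$$

We have $W_i=\pi_2'C_i\pi_3-E\pi_2'C_i\pi_3$ with $C_i=P_2\operatorname{diag}(P_0e_i)H$. The Gram matrix $(\operatorname{tr}C_iC_j')$ is $\Gamma=P_0(P_2\circ H)P_0$. By (3.1), $\Gamma\preceq\kappa I$. Also $\Gamma_{ii}\le\kappa h_i$, by (3.1) if $P_0=H$ and because $\Gamma_{ii}=h_i^2$ otherwise. This gives the bounds for $W$.

Next,

$$x'Z=\sum_{j,k,l}c_{jkl}\,\pi_{1j}(\pi_{2k}\pi_{3l}-E\pi_{2k}\pi_{3l}),\qquad c_{jkl}=\sum_ix_i(P_1)_{ij}(C_i)_{kl},$$

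and $\sum c_{jkl}^2=x'(P_1\circ\Gamma)x\le\kappa^2\|x\|^2$. Split the sum according to which indices coincide, and centre each product of factors that share an index. This produces the mean, forms over distinct indices whose coefficients are among the $c_{jkl}$, and two further linear forms.

Up to bounded factors and the terms $c_{jjj}$, these two forms have coefficient vectors

$$\Big(\sum_jc_{jjl}\Big)_l=H\big((P_1P_2)\circ P_0\big)x,\qquad\Big(\sum_jc_{jkj}\Big)_k=P_2(P_0\circ H)x .$$

Both have norm at most $\kappa\|x\|$, because one of $P_1P_2$ and $P_0$ equals $H$. This proves the last bound.

Finally, $EZ_i$ is a bounded multiple of $(P_1(P_2\circ H)P_0)_{ii}$. If $P_1=P_0=H$, this is at most $\kappa h_i$ by (3.1). Otherwise it equals $h_i^2$ or $\sum_jh_{ij}^3$, and the same bound holds in absolute value. □

The vector $\zeta$ is a linear combination of two vectors $W$ with $P_0=H$. Put

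$$T=-\omega_1\zeta+\tfrac12\omega_2\xi^2+c_2\xi\zeta-\tfrac16c_3\xi^3,\qquad\tilde T=\omega_2\xi\zeta-\tfrac16\omega_3\xi^3 .$$

On writing $\xi^2=(\xi^2-E\xi^2)+Vh$, we see that $T$ is a combination of vectors $Z$ and of the linear terms $h\omega_2$ and $h\xi$. Therefore

$$|ET_i|\le C\kappa h_i,\qquad|x'(T-ET)|_r\le C\kappa\|x\|,\qquad|\tilde T_i|_r\le C\kappa\sqrt{h_i}.\tag{3.2}$$

Taylor's formula gives $\psi(\varepsilon-y)=\omega_0-dy+Q+T+\tilde T+R$ with $|R_i|\le C(\xi_i^4+\zeta_i^2+\zeta_i^4)$. Since $H(\omega_0-dy+Q)=bHh$,

$$H\psi(\varepsilon-y)=H(bh+T+\tilde T+R),\qquad|R_i|_r\le C\kappa h_i.\tag{3.3}$$

Put $f=bh+ET+H(T-ET)+\tilde T+R$. By (3.2) and (3.3), $|f_i-bh_i|_r\le C\kappa\sqrt{h_i}$. Markov's inequality with large $r$ and (2.2) now give

$$H\psi(\varepsilon-y)=Hf,\quad\|f\|_\infty\le(|b|+o_P(1))\kappa,\quad\sqrt\kappa\|f\|\le(|b|+o_P(1))\sqrt\tau,\quad\|y\|_\infty\prec\sqrt\kappa.\tag{3.4}$$

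**Step 2: A uniform lower bound.** Put $\Psi_i(x)=x\{\psi(\varepsilon_i)-\psi(\varepsilon_i-x)\}$. On each half-line this function is nondecreasing in $|x|$. It lies in $[0,C\rho(x)]$ and has mean $\bar\Psi(x)=xg(x)$.

**LEMMA 2.** *Let $t=t_n\in[c,Cn]$ and $\delta_0>0$. With probability tending to $1$,*

$$\sum\Psi_i(w_i)\ge(1-\delta_0)\,w'g(w)\qquad\text{for all }w\in\mathcal L\text{ with }\|w\|_\infty=t.$$

PROOF. We discretize level by level, in the manner of Bourgain, Lindenstrauss and Milman (1989). We need the dual Sudakov inequality of Pajor and Tomczak-Jaegermann [Ledoux and Talagrand (1991), Section 3.3]. It states that a Euclidean ball of radius $R_0$ can be covered by $\exp\{CR_0^2(E\|N\|_*)^2/\epsilon^2\}$ balls of radius $\epsilon$ for a norm $\|\cdot\|_*$, where $N$ is standard Gaussian. For the maximum norm on $\mathcal L$ we have $E\|N\|_\infty\le C\sqrt{\kappa\log n}$.

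Split $w_i=\sum_jh_{ij}w_j$ according to whether $|w_j|\le1$. This gives $t\le\sqrt{\kappa\mathcal E(w)}+\kappa\mathcal E(w)$, and hence

$$\mathcal E(w)\ge\rho(t)/(4\kappa).\tag{3.5}$$

As $\mathcal E(w)\le nt$, it suffices to treat $O(\log n)$ nonempty shells $E_0/2<\mathcal E(w)\le E_0$. Fix a small $\delta>0$, on which constants may depend. Put $\lambda_k=t(1+\delta)^{-k}$, and let $K=O(\log n)$ be the first index with $\lambda_K\le1/n$.

For $1\le k\le K$ put $s=\lambda_k/\sqrt\kappa$. Write $w=Hw^{(1)}+Hw^{(2)}$, where $w^{(1)}$ retains the coordinates of $w$ of modulus greater than $s$ and $w^{(2)}$ retains the others.

The vector $w^{(1)}$ has at most $E_0/\rho(s)$ nonzero entries. Rounding them to multiples of $n^{-3}$ changes $Hw^{(1)}$ by $o(\lambda_k)$ and leaves at most $\exp\{CE_0\log n/\rho(s)\}$ possibilities. Also $\|Hw^{(2)}\|^2\le E_0s^2/\rho(s)$, so the dual Sudakov inequality with $\epsilon=\delta\lambda_k/4$ gives a bound of the same form.

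Since $\rho(s)\ge\rho(\lambda_k)/\sqrt\kappa$, the shell has a $(\delta\lambda_k/2)$-net in the maximum norm with at most $e^{N_k}$ points, where

$$N_k=C\sqrt\kappa\,E_0\log n/\rho(\lambda_k).$$

By (3.5), $N_k\ge\log n$. Threshold the net points at $(1+\delta/2)\lambda_k$. This gives at most $e^{N_k}$ index sets, and for each $w$ in the shell one of them, $J_k$, satisfies

$$\{i:w_i\ge\lambda_{k-1}\}\subset J_k\subset\{i:w_i\ge\lambda_k\}.$$

For a sum $S$ of independent variables in $[0,B]$, Chernoff's bound gives $P\{S<(1-\delta)ES-Bx/\delta\}\le e^{-x}$. Apply this with $x=2N_k$ to the increments $\Psi_i(\lambda_k)-\Psi_i(\lambda_{k+1})\in[0,C\rho(\lambda_k)]$, summed over each index set. Outside an event of probability $O((\log n)^2/n)$ we obtain, in all shells,

$$\begin{aligned}\sum_{w_i>0}\Psi_i(w_i)&\ge\sum_{k=1}^K\sum_{i\in J_k}\{\Psi_i(\lambda_k)-\Psi_i(\lambda_{k+1})\}\\&\ge(1-\delta)\sum_{w_i>0}\bar\Psi\big(w_i(1+\delta)^{-2}\big)-C/n-C\sqrt\kappa(\log n)^2E_0 .\end{aligned}$$

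The last two terms are $o(w'g(w))$. Negative coordinates are treated in the same way. Finally, $\bar\Psi(x(1+\delta)^{-2})/\bar\Psi(x)\to1$ uniformly in $x\neq0$ as $\delta\to0$, because $g(x)/x\to d$ at $0$ and $g$ has nonzero limits at $\pm\infty$. □

**Step 3: The upper bound.**

**LEMMA 3.** *Let $w\in\mathcal L$ and $f\in\mathbb R^n$ satisfy $w'g(w)\le w'f$ and $\|f\|_\infty\le C\kappa$. Then, uniformly as $\kappa\to0$,*

$$\Phi(\|w\|_\infty)\le(1+o(1))\sqrt\kappa\|f\|,\qquad\mathcal E(w)\le C\|f\|^2 .$$

PROOF. Let $w\ne0$, $t=\|w\|_\infty$ and $J=\{i:|w_i|\le\sqrt\kappa\}$. Outside $J$ we have $|w_if_i|\le C\sqrt\kappa\,\rho(w_i)$. Hence

$$(1-o(1))\,w'g(w)\le\|w_J\|\,\|f\|.$$

The second claim follows because $\|w_J\|^2\le\mathcal E(w)$. For the first, put $\eta=\|w_J\|^2/\|w\|^2$, which must be positive. By (2.4),

$$w'g(w)\ge(1-o(1))\|w\|^2\{\eta d+(1-\eta)G(t)\}\ge(1-o(1))\|w\|\,\|w_J\|\,\Phi(t)/t .$$

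Now use $t\le\sqrt\kappa\|w\|$. □

Fix $\epsilon>0$ and put $t=(1+\epsilon)M(\tau)+\epsilon$. Suppose that $\|X\hat\theta-y\|_\infty\ge t$. Let $w=\lambda(X\hat\theta-y)$, with $\lambda\in(0,1]$ chosen so that $\|w\|_\infty=t$. By (1.2) and monotonicity, $w'\psi(\varepsilon-y-w)\ge0$. Hence

$$w'\{\psi(\varepsilon-y)-\psi(\varepsilon-y-w)\}\le w'f .$$

The left side differs from $\sum\Psi_i(w_i)$ by at most $C\|y\|_\infty\mathcal E(w)$. Outside an event of vanishing probability, Lemma 2 therefore gives $(1-2\delta_0)w'g(w)\le w'f$. Lemma 3 and (3.4) then give $(1-3\delta_0)\Phi(t)\le|b|\sqrt\tau$.

But $\Phi(t)\ge\sqrt{1+\epsilon}\,|b|\sqrt\tau$, which is a contradiction for small $\delta_0$. Since $\|y\|_\infty=o_P(1)$, the upper bound follows.

**Step 4: An extremal design.** Consider one cell of (2.10), with $\sigma_j=(-1)^j$. For a given shift $s$ let $\hat\nu(s)$ solve $\sum\sigma_j\psi(\varepsilon_j-s-\sigma_j\nu)=0$, and put

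$$U_1(s)=\sum_j\psi(\varepsilon_j-s-\sigma_j\hat\nu(s)).$$

If $r,\tilde r$ are the residual vectors for $s,\tilde s$, then

$$0\le(r-\tilde r)'(\psi(r)-\psi(\tilde r))=(\tilde s-s)(U_1(s)-U_1(\tilde s)).$$

For $s=\tilde s$ this forces $\psi(r)=\psi(\tilde r)$. So $U_1$ is well defined and nonincreasing. Let $U$ be the sum of these functions over the $q$ cells. The cells contribute the nonincreasing function $zU(z\mu)$ to the estimating equation for $\mu$.

**LEMMA 4.** *If $s=O(1/m)$, then*

$$EU_1(s)=b-dms+o(1),\qquad\operatorname{Var}U_1(s)=O(m).$$

*This remains true if $F$ is replaced by laws $F_m\Rightarrow F$ and $\psi$ by $\psi-\int\psi\,dF_m$.*

PROOF. The estimating function for $\nu$ is monotone and has mean $-\frac m2\{g(s+\nu)-g(s-\nu)\}$. By Hoeffding's inequality, for some $x_1>0$,

$$P(|\hat\nu|>x)\le2e^{-cmx^2},\qquad0<x\le x_1.\tag{3.6}$$

Linearization then gives $\sqrt m\,\hat\nu=m^{-1/2}\sum\sigma_j\psi(\varepsilon_j)/d+o_P(1)$. For $D=U_1(s)-\sum\psi(\varepsilon_j-s)$ we have

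$$D=-\hat\nu\sum\sigma_j\psi'(\varepsilon_j-s)+\tfrac12\hat\nu^2\sum\psi''(\varepsilon_j-s)+O(m|\hat\nu|^3).\tag{3.7}$$

The first sum is centred, because $\sum\sigma_j=0$. Using (3.6), and $|D|\le Cm$ on $\{|\hat\nu|>x_1\}$, we get $ED^2=O(1)$.

By the central limit theorem, $D\Rightarrow-N_1N_2+c_2N_1^2/2$. Here $(N_1,N_2)$ is centred Gaussian with $EN_1^2=V$ and $EN_1N_2=E\psi\psi'/d$. Thus $ED\to b$. Finally, $E\sum\psi(\varepsilon_j-s)=-mg(s)=-dms+o(1)$. Only bounded continuous functions of the errors occur, so the same argument applies to $F_m$. □

Put $\tau'=q/m^2$ and $t=(1-\epsilon)M(\tau')$, and let $\eta$ attain the minimum in (2.4). Take the cells (2.10) with $z=\operatorname{sign}(b)\sqrt{\eta/q}$, and one observation $Y=\mu+\varepsilon$.

If $\eta<1$, then $G(t)<d/2$, and $G(t)=g(x_*)/x_*$ for some $x_*\in[-t,t]$ bounded away from $0$. Since $G(t)\le C/t$, we have $|x_*|\ge ct$. In this case add $\lceil(1-\eta)mt^2/x_*^2\rceil=O(m)$ observations $Y=(x_*/t)\mu+\varepsilon$.

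The columns of this design are orthogonal, and the column of $\mu$ has squared norm at least $m$. So the design is of type $(m,q)$.

From (2.4), $\sqrt\eta\,dt\le\Phi(t)\le|b|\sqrt{\tau'}$, whence $zt=O(1/m)$. By Lemma 4, the estimating function for $\mu$ at $\mu=t$ has variance $O(m)$ and mean

$$m\sqrt\eta\,\{(|b|+o(1))\sqrt{\tau'}-\Phi(t)\}+O(1).$$

Here $\Phi(t)\le\sqrt{1-\epsilon}\,|b|\sqrt{\tau'}$ and $\sqrt\eta\,\Phi(t)\ge tG(t)\ge c$. So the mean is at least $c_\epsilon m$, and $\Delta\ge\hat\mu>t$ with probability tending to $1$. Since $M(\tau)\sim M(\tau')$, it remains to let $\epsilon\to0$ slowly. □

### Proof of Theorem 2

By (2.7), $u'g(u)=bu'h$. Lemma 3 gives

$$\|u\|^2\le(1+\|u\|_\infty)\mathcal E(u)\le C(1+\tau)\kappa p\prec1/\kappa .$$

Define the centred vectors

$$\phi=\psi(\varepsilon-u)+g(u),\qquad\phi_1=\psi'(\varepsilon-u)-g'(u)-\omega_1 .$$

Both $|\phi_i-\omega_{0i}|$ and $|\phi_{1i}|$ are at most $C\min(1,|u_i|)$. Expansion in $y$ gives

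$$\psi(\varepsilon-u-y)-\psi(\varepsilon-y)=\phi-g(u)-\omega_0-(\phi_1+g'(u)-d)\xi+O\big(|u|(|\zeta|+y^2)\big).$$

The last vector has norm $\prec\kappa\|u\|\prec\sqrt\kappa$. The norms of $ET$ and $R$ are $O_P(\sqrt{\kappa\tau})$. Put $S(\theta)=X'\psi(\varepsilon-X\theta)$ and $\theta_1=a+X'y$. From (3.3) and (2.7),

$$S(\theta_1)=X'\phi-AX'\xi+X'Z_0+r_0,\qquad Z_0=T-ET+\tilde T-\phi_1\xi,\quad\|r_0\|\prec\sqrt\kappa.\tag{3.8}$$

The vector $X'\phi-AX'\xi=X'\{\phi-\omega_0-(g'(u)-d)\xi\}$ and the vector $\phi_1\xi$ have mean squared norm at most $C\kappa\|u\|^2$. By (3.2), $X'(T-ET)$ and $\tilde T$ have mean squared norm at most $C\tau$. Hence $\|S(\theta_1)\|\prec1$.

These bounds do not make $X'Z_0$ negligible in norm at the critical order. It is, however, negligible in each fixed direction:

$$x'Z_0\prec\sqrt\kappa\,\|x\|\qquad\text{for nonrandom }x\in\mathbb R^n.\tag{3.9}$$

PROOF OF (3.9). For $T-ET$ use (3.2). The other terms have coordinates $\pi_iB_i$, where $\pi_i$ is a bounded centred function of $\varepsilon_i$ and $B_i$ is $\xi_i$, $\xi_i\zeta_i$ or $\xi_i^3$. Let a superscript $0$ denote conditional expectation given all errors except $\varepsilon_i$.

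The Hoeffding decomposition of $\pi_iB_i^0$ involves only sets of at most four indices that contain $i$. Each such set occurs for at most four values of $i$. Therefore

$$E\Big(\sum x_i\pi_iB_i^0\Big)^2\le4\sum x_i^2E(\pi_iB_i^0)^2\le C\kappa\|x\|^2 .$$

It remains to show that the vectors $(\pi_i(B_i-B_i^0))_i$ have norm $\prec\sqrt\kappa$. We have $|\xi_i-\xi_i^0|\le Ch_i$, so for $\phi_1\xi$ the norm is at most $C\kappa\|u\|$.

For $P_0=H$, the $i$th row and the $i$th column of the matrix $C_i$ in Lemma 1 have norm at most $\kappa\sqrt{h_i}$. Thus $|\zeta_i-\zeta_i^0|_r\le C\kappa\sqrt{h_i}$. Since $B_i^0$ is the best $L_2$ approximation of $B_i$ not involving $\varepsilon_i$, comparison with $\xi_i^0\zeta_i^0$ and $(\xi_i^0)^3$ gives $|B_i-B_i^0|_2\le C\kappa h_i$ in the other two cases. Finally, $\sum\kappa^2h_i^2\le\kappa\tau$. □

We now take one Newton step. The matrix $-S'(a)-A$ is a sum of independent centred matrices of norm at most $C\kappa$, and the sum of their expected squares has norm at most $C\kappa$. The matrix Bernstein inequality [Tropp (2012)] bounds its norm by $O_P(\sqrt{\kappa\log n})$. Moreover,

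$$\|S'(\theta)-S'(a)\|\le C\big(\|y\|_\infty+\sqrt\kappa\|\theta-\theta_1\|\big).$$

On the ball around $\theta_1$ of radius $2\|A^{-1}S(\theta_1)\|\prec1$, the map $\theta\mapsto\theta+A^{-1}S(\theta)$ therefore has Lipschitz constant $\prec\sqrt\kappa$. With probability tending to $1$ it has a fixed point in this ball, at which $-S'$ is positive definite. By convexity this point is the unique solution $\hat\theta$.

It follows that $\|X\hat\theta-u\|_\infty\prec\sqrt\kappa$ and, by (3.8),

$$\|\hat\theta-a-A^{-1}X'\phi-X'\zeta-A^{-1}X'Z_0\|\prec\sqrt\kappa .$$

Lemma 1 and (3.9) now give (2.8). The summands in (2.8) are bounded by $C\sqrt\kappa\|A^{-1}\|$, and their total variance is at least $c/\|\Sigma^{-1}\|$. Lindeberg's theorem completes the proof. □

### Proof of Theorem 3

(i) Note that $\|Hh\|_\infty\le\sqrt\tau$. Put $a^0=bX'h/d$ and $u^0=Xa^0$, so that $\|u^0\|_\infty\to0$. At $a^0$ the left side of (2.7) has norm at most $C\|u^0\|_\infty\|u^0\|=o(\kappa^{-1/2})$. Its Jacobian is $\succeq(d/2)I$ within distance $c\kappa^{-1/2}$ of $a^0$. Hence $\|a-a^0\|=o(\kappa^{-1/2})$ and $\|u\|_\infty\to0$. So $A-dI$ and $\Sigma-v(0)I$ tend to $0$, and Theorem 2 applies.

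(ii) Fix a small $t>0$ and $\eta\in[\frac12,1]$, and define $\tau_1$ by

$$\eta dt+(1-\eta)g(t)=|b|\sqrt{\eta\tau_1}.\tag{3.10}$$

For small $t$ we have $q_1:=\lceil\tau_1m^2\rceil\le q$. Take $q_1$ cells (2.10) with $z=\operatorname{sign}(b)\sqrt{\eta/q_1}$, a further $q-q_1$ cells with $z=0$, and $\lceil(1-\eta)m\rceil$ observations $Y=\mu+\varepsilon$. This design is of type $(m,q)$. The cells with $z=0$ do not affect $\hat\mu$, and we omit them when applying Theorem 2.

By symmetry, (2.7) is solved with all $\nu_k=0$. The remaining equation, divided by $m$, converges to (3.10) with $\mu$ in place of $t$. So its root tends to $t$. The matrices $A$ and $\Sigma$ are diagonal with bounded inverses. By Theorem 2, the coordinate of $\hat\theta$ that belongs to $\mu$ is asymptotically normal after centring, with variance

$$V_1=\frac{\eta v(0)+(1-\eta)v(t)}{(\eta d+(1-\eta)g'(t))^2}.$$

If $V_1=V$ for all $\eta\in[\frac12,1]$, comparison of coefficients in $\eta$ gives $g'(t)=d$ and $v(t)=v(0)$. For small $t>0$ this is impossible, since $(v/g')'(0)=2b\ne0$. □

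### Proof of Theorem 4

We need a rough bound for the law of the residuals; precise expansions are given in Mammen (1996). Put $\hat u=X\hat\theta$, and let $\chi$ be bounded with two bounded derivatives. By Taylor's formula,

$$\Big|\int\chi\,d(F_n-F)\Big|\le\Big|\frac1n\sum\chi(\varepsilon_i)-E\chi\Big|+\frac Cn\Big(\|H(\chi'(\varepsilon)-E\chi')\|\,\|\hat u\|+\Big|\sum\hat u_i\Big|+\|\hat u\|^2\Big).$$

The proof of Theorem 2 gives $\|\hat u\|^2\prec p$ and $\|u\|^2\le C\kappa p$. Thus $|\sum u_i|\le Cn\kappa$, while $\sum(\hat u_i-u_i)\prec\sqrt n$ by (2.8). Also $E\|H(\chi'(\varepsilon)-E\chi')\|^2\le Cp$. So the right side is $\prec\epsilon_n:=n^{-1/2}+\kappa$.

The terms that depend on $\chi$ were bounded through second moments. For $\chi=\psi'(\cdot-t)$ and $\chi=\psi''(\cdot-t)$, the bound therefore also holds in $L_2(dt)$ on bounded intervals. By Sobolev's inequality it holds locally uniformly in $t$ for $\chi=\psi'(\cdot-t)$.

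Mark bootstrap quantities with a star. We have shown that $b^*-b\prec\epsilon_n$, and that $(g^*)'-g'\prec\epsilon_n$ locally uniformly. Also $v^*\to v$ locally uniformly in probability, since these functions are uniformly Lipschitz. As $g^*(0)=g(0)=0$ and $\|u\|_\infty$ is bounded,

$$\|X'(g^*(u)-b^*h)\|\prec\epsilon_n\sqrt{\kappa p}\le\kappa+\sqrt{\kappa\tau}.$$

On the unit ball around $a$, the Jacobian of the starred equation (2.7) is $A+o_P(1)$. Hence $\|a^*-a\|$, $\|A^*-A\|$ and $\|\Sigma^*-\Sigma\|$ are $o_P(1)$.

The constants in the proof of Theorem 2 depend on $(\psi,F)$ only through bounds on $\psi$ and its derivatives and a lower bound on $d$. Along subsequences on which the above convergences hold almost surely, that proof therefore applies conditionally. Both $\alpha'(\hat\theta-a)$ and $\alpha'(\hat\theta^*-a)$ are thus asymptotically $N(0,\alpha'A^{-1}\Sigma A^{-1}\alpha)$. The distance $d_2$ is invariant under a common shift and metrizes weak convergence. □

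### Proof of Theorem 5

Write $t=t_m$ and $K=K_m$. The columns of the design are orthogonal. The leverages are at most $1/m$ in (2.9) and equal to $(1+o(1))/m$ in (2.10), so the design is of type $(m,q)$.

**Step 1: The slope is overestimated.** The equation for $\mu$ reads

$$zU(z\hat\mu)=-\sum_{i=1}^{2m}x_i\psi(\varepsilon_i-\hat\gamma-x_i\hat\mu).\tag{3.11}$$

The right side has modulus at most $2m\psi_\infty$. By Lemma 4 and $q/m\to\infty$,

$$zU(zt)=m\{Lb^2/(4d)+o_P(1)\},\qquad zU(3zt)=-m\{Lb^2/(4d)+o_P(1)\}.$$

Since $Lb^2/(4d)>2\psi_\infty$, monotonicity gives $t<\hat\mu<3t$ with probability tending to $1$.

**Step 2: Only the centre point remains.** Because $\sum x_i=0$, the equation for $\gamma$ can be written as

$$\psi(\varepsilon_0-\gamma)+\sum_{i=1}^{2m}\{\psi(\varepsilon_i-\gamma-x_i\hat\mu)+x_i\psi_\infty\}=0.\tag{3.12}$$

For $\hat\mu>t$ and $|\gamma|\le K+2$, the $i$th summand has modulus at most $\psi_\infty-\psi(t-K-2-|\varepsilon_i|)$. By (2.11) these bounds add up to $o_P(1)$. At $\gamma=\varepsilon_0\pm\epsilon$ with $0<\epsilon<1$, the left side of (3.12) is therefore $\mp\psi(\epsilon)+o_P(1)$. It is monotone in $\gamma$, and (2.12) follows.

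**Step 3: The bootstrap.** Let $\bar\psi=\int\psi\,dF_n$. By (3.12) the scores of the observations (2.9) sum to $0$. By (3.11) and Step 2,

$$n\bar\psi=U(z\hat\mu)=(2m\psi_\infty+o_P(1))/z .$$

Hence $(2m+1)\bar\psi\to\ell:=8d\psi_\infty/(bL)$ in probability.

By Step 1, $z\hat\mu=O_P(1/m)$. The estimating function of a cell changes by $O(1)$ as $s$ ranges over $|s|\le C/m$. So, as in (3.6), $P(\sup_{|s|\le C/m}|\hat\nu(s)|>\epsilon)$ is exponentially small in $m$ for fixed $\epsilon>0$. The observations (2.9) form a fraction $O(m^{-2})$ of the sample. Thus only a fraction $o_P(1/m)$ of the residuals differ from their errors by more than $2\epsilon$. It follows that, in probability,

$$F_n\Rightarrow F,\qquad F_n[-K-\tfrac12,K+\tfrac12]\to1,\qquad m\int\{\psi_\infty-\psi(t-K-2-|x|)\}\,dF_n(x)\to0 .$$

By the last statement of Lemma 4, Steps 1 and 2 can now be repeated conditionally. The only change in (3.12) is the additional term $-(2m+1)\bar\psi$. For large $L$, the value $\psi^{-1}(\ell)$ is unique and $0<|\psi^{-1}(\ell)|<1$. We obtain

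$$\hat\gamma^*-\hat\gamma=\varepsilon_0^*-\psi^{-1}(\ell)+o_P(1).\qquad\square$$

PROOF OF REMARK 1. Absorb the intercept into $\gamma$ in (2.9), and let $\hat\iota$ be the estimated intercept of the other observations. Orthogonalizing the column of $\mu$ against this intercept shows that $\kappa\sim1/m$. By symmetry assume $b>0$, and suppose that $\hat\mu\le t$.

If $\hat\iota\le b/(4dm)$, then $U(\hat\iota+z\hat\mu)\ge U(3b/(4dm))=q(b/4+o_P(1))$. Otherwise the equation for the intercept gives

$$U(\hat\iota+z\hat\mu)=-\sum\psi(\varepsilon_i-\hat\iota)\ge-\sum\psi\big(\varepsilon_i-b/(4dm)\big)=q(b/4+o_P(1)),$$

where the sums run over the appended observations. In both cases $zU\ge m\{Lb^2/(8d)+o_P(1)\}$, which contradicts the bound $2m\psi_\infty$ from (3.11). So $\hat\mu>t$ with probability tending to $1$, and Step 2 applies. □

PROOF OF REMARK 2. The bound (3.6) and the usual linearization of $\hat\nu$ hold for Huber's score. Only (3.7) needs a replacement. We have $\psi(x)=(x+k)_+-(x-k)_+-k$. Hence the remainder after the linear term in (3.7) is $R_+(\hat\nu)-R_-(\hat\nu)$, where $R_\pm$ are nonnegative convex functions vanishing at $0$.

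The variable $R_\pm(x/\sqrt m)$ has variance $O(|x|^3/\sqrt m)$. Its mean is $O(x^2)$ and tends to $f(\mp k)x^2/2$. By convexity the resulting convergence in probability is locally uniform, so $D$ has the same limit law as before.

Split $\sqrt m|\hat\nu|$ into unit intervals, and use the monotonicity of $R_\pm$ on each half-line, (3.6) and Hölder's inequality. This gives $E|D|^{3/2}=O(1)$, so $ED\to b$. Also $|D|\le Cm\min(1,|\hat\nu|)$ gives $ED^2=O(m)$. Thus the first statement of Lemma 4 holds, and Steps 1 and 2 are unchanged. □

## References

BAI, Z. D. and WU, Y. (1994). Limiting behavior of M-estimators of regression coefficients in high dimensional linear models. I. Scale-dependent case. *J. Multivariate Anal.* **51** 211–239.

BOURGAIN, J., LINDENSTRAUSS, J. and MILMAN, V. (1989). Approximation of zonoids by zonotopes. *Acta Math.* **162** 73–141.

EL KAROUI, N., BEAN, D., BICKEL, P. J., LIM, C. and YU, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* **110** 14557–14562.

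EL KAROUI, N. and PURDOM, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* **19**(5) 1–66.

HUBER, P. J. (1973). Robust regression: Asymptotics, conjectures and Monte Carlo. *Ann. Statist.* **1** 799–821.

HUBER, P. J. (1981). *Robust Statistics.* Wiley, New York.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

LEI, L., BICKEL, P. J. and EL KAROUI, N. (2018). Asymptotics for high dimensional regression M-estimates: Fixed design results. *Probab. Theory Related Fields* **172** 983–1079.

LIN, L., SU, F., MOU, W., DING, P. and WAINWRIGHT, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

MAMMEN, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann. Statist.* **17** 382–400.

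MAMMEN, E. (1996). Empirical process of residuals for high-dimensional linear models. *Ann. Statist.* **24** 307–335.

PORTNOY, S. (1985). Asymptotic behavior of M-estimators of $p$ regression parameters when $p^2/n$ is large. II. Normal approximation. *Ann. Statist.* **13** 1403–1417.

SHORACK, G. (1982). Bootstrapping robust regression. *Comm. Statist. A—Theory Methods* **11** 961–972.

TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.
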